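# A Short Proof for CIS-Robustness against a Single Agent Failure in Symmetric Friend-Oriented Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Igarashi, Ota, Sakurai and Yokoo characterized the symmetric friend-oriented hedonic games that have a partition which is contractually individually stable and stays so when any one player is deleted. They deduced that these games can be recognized in polynomial time. We give a short, self-contained proof of both results. We show that this kind of robustness amounts to three counting conditions. Two of them already force every pair found by a greedy elimination, and whenever a robust partition exists, the greedy partition satisfies the same two. One lemma therefore shows both that the pairs are forced and that the order of elimination is then irrelevant.

## 1 Introduction

A team that works well today may fall apart when one member leaves. Someone may lose her only friend in it, or an outsider may find that the only person who kept her out is gone.

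*Hedonic games* [Banerjee et al. 2001; Bogomolnaia and Jackson 2002] model the formation of groups by players who care only about who is in their own group. Igarashi et al. [2019] brought agent failure into this model, calling a stable partition *robust* if no deletion of up to $k$ players destroys its stability. Their main structural theorem concerns contractual individual stability (CIS) in symmetric friend-oriented games with $k=1$. It removes pairs of players from the friendship graph along *outer elimination sequences*, and states that a robust partition exists exactly when four conditions hold. The first is that all maximal sequences remove the same pairs.

Their proof excludes coalitions case by case and compares different elimination sequences with each other. It then checks the possible deviations of four classes of players. In this paper we replace most of that work by two observations.

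**Our contribution** We prove the full characterization and its algorithmic consequence, for symmetric friend-oriented games and $k=1$ (Theorems 4.3 and 4.4).

First, robustness is *equivalent* to three conditions on numbers of friends and enemies. Once this is proved, no deviation or deletion has to be examined again.

Second, call a partition *admissible* if it satisfies the first two conditions. Every admissible partition contains every elimination pair. If a robust partition exists, then the partition built from any one maximal sequence is admissible, even when it is not itself robust. That sequence therefore contains all elimination pairs, and we never need to compare or splice two sequences. It also follows that the first of the four conditions can be dropped if the other three are tested on a single maximal sequence. Table 1 compares the proofs.

| Step | Igarashi et al. [2019] | This paper |
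|---|---|---|
| Deviations and deletions | Lemmas 2.2 and 4.1, and again in 5.1, 5.2, 5.4 and Theorem 5.5 | Lemma 3.2 only |
| Elimination pairs are forced | Lemmas 5.1 and 5.2, by cases on coalition size | Lemma 4.1 |
| The graph left by elimination | Lemmas 5.3 and 5.4 | Lemma 4.2 |
| Maximal sequences agree | comparison of two sequences | Lemma 4.1 again |

*Table 1. The two proofs. Numbers and comparisons refer to the arXiv version of the earlier paper.*

**Related work** The closest work is Igarashi et al. [2019], and we know of no other proof of their theorem. The elimination sequences, the decomposition of the player set and the two partitions constructed below are theirs. Our Lemma 4.1 extends their Lemma 5.2 to admissible partitions, and the necessity of our condition (C1) is the case $k=1$ of their Lemma 4.1. We assume none of their results, and we do not revisit their theorems on other stability concepts or on NP-hardness.

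Friend-oriented preferences are due to Dimitrov et al. [2006]. Situation (a) in the proof of Lemma 3.2 is the usual description of a failure of individual rationality in these games; see, for example, Schierreich and Schlotter [2026, Observation 1].

Outer elimination is a restricted form of the leaf removal of Karp and Sipser [1981]. Our treatment of the elimination order is modelled on the folklore argument for the $k$-core of a graph: peeling respects every feasible solution and ends in one, so its result does not depend on the order.

## 2 Preliminaries

A *symmetric friend-oriented game* is given by a simple graph $G$, the *friendship graph*, on a set $N$ of $n$ players. Two distinct players are *friends* if they are adjacent and *enemies* otherwise. A player's utility for a set containing her is $n$ times the number of her friends in it, minus the number of her enemies in it.

An outcome is a partition $\pi$ of $N$ into non-empty *coalitions*, and $\pi(i)$ is the coalition of player $i$. We say that $i$ is *alone* if $|\pi(i)|=1$ and *paired* if $|\pi(i)|=2$. A coalition is *large* if it has at least three members.

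Player $i$ may move from $\pi(i)$ to a set $T\in\pi\cup\{\emptyset\}$ other than $\pi(i)$. The move is a *CIS-deviation* if it raises her utility and lowers the utility of no other member of $\pi(i)\cup T$. A partition without CIS-deviations is *contractually individually stable* (CIS).

For $X\subseteq N$, we write $G\setminus X$ for the subgraph induced by $N\setminus X$. A *leaf* of a graph is a vertex of degree one.

## 3 Agent failure in friend-oriented games

We use the robustness notion of Igarashi et al. [2019], always with $k=1$.

**Definition 3.1.** A partition $\pi$ is *CIS-robust* if, for every $X\subseteq N$ with $|X|\le 1$, the non-empty sets $T\setminus X$ with $T\in\pi$ form a CIS partition of the game restricted to $N\setminus X$.

The following lemma contains all the game theory that we need.

**Lemma 3.2.** *In a symmetric friend-oriented game with $k=1$, a partition $\pi$ is CIS-robust if and only if:*

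- **(C1)** *the members of each two-player coalition are friends, and each member of a large coalition has at least two friends in it;*
- **(C2)** *a player who is alone has at least two enemies in each coalition that contains a friend of hers; and*
- **(C3)** *a paired player has an enemy in every coalition other than her own.*

*Proof.* A move of $i$ to $T$ hurts exactly her friends in her own coalition and her enemies in $T$. If there are no such players, she gains exactly when she leaves someone behind or $T\neq\emptyset$. Hence a partition fails to be CIS if and only if some player

- (a) has an enemy but no friend in her own coalition, or
- (b) is alone and is a friend of all members of another coalition.

Deleting at most one player can put $i$ in situation (a) if and only if $\pi(i)$ contains an enemy and at most one friend of $i$. Such a player exists if and only if (C1) fails.

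Deleting at most one player can put $i$ in situation (b) in exactly two ways. Either $i$ is already alone, and some coalition contains a friend and at most one enemy of hers (delete that enemy, if any). Or $i$ is paired, and another coalition contains no enemy of hers (delete her partner). These are the failures of (C2) and (C3). ∎

We call a partition *admissible* if it satisfies (C1) and (C2). Since a friend and two enemies make three players, in an admissible partition

$$\text{all friends of a player who is alone lie in large coalitions.}\tag{$*$}$$

**Example 3.3.** Igarashi et al. [2019] observed that the path on three vertices has no CIS-robust partition. It does not even have an admissible one. By (C1) there is no large coalition, so some player is alone. She has a friend, contrary to $(*)$.

## 4 CIS-robustness

We first recall the elimination procedure. Consider a possibly empty sequence of pairs $\{i_t,j_t\}$, $t=1,\dots,\ell$, and let $G_t$ be $G$ with the players of the first $t-1$ pairs removed. It is an *outer elimination sequence* if, for each $t$, player $i_t$ is a leaf of $G_t$ with neighbor $j_t$, and at least one of the following holds:

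- **(E1)** at most one neighbor of $j_t$ in $G_t$ is a non-leaf of $G_t$;
- **(E2)** $i_t$ has a friend in an earlier pair.

The sequence is *maximal* if no pair can be appended. An *elimination pair* is a pair that occurs in some outer elimination sequence, and $M^*$ denotes the set of all elimination pairs. We identify a sequence with its set of pairs when the order does not matter.

**Lemma 4.1.** *In an admissible partition, every elimination pair is a coalition.*

*Proof.* Suppose not, and let $\{i_t,j_t\}$ be the first pair of some sequence that is not a coalition. The earlier pairs are coalitions, so all other coalitions lie in $G_t$. The only friend of $i_t$ in $G_t$ is $j_t$, so $i_t$ is alone by (C1). By $(*)$, all her friends lie in large coalitions, which rules out (E2). In particular, the coalition of $j_t$ is large. By (C1) it contains two friends of $j_t$, and neither is a leaf of $G_t$. This rules out (E1), a contradiction. ∎

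Any set $M$ of edges divides the players into four classes:

- $P$, the players covered by $M$;
- $S$, the players outside $P$ who have exactly one friend outside $P$;
- $B$, the players outside $P\cup S$ who have at least two friends outside $P\cup S$;
- $R$, all other players.

For $M=M^*$, these are the sets $P_w,S_w,B_w,R_w$ of Igarashi et al. [2019].

**Lemma 4.2.** *Let $M$ be a maximal outer elimination sequence. Then each player in $S$ has exactly one friend in $G$, and this friend is in $B$. Each player in $B$ has at least two friends in $B$, and no player in $R$ has a friend outside $P$.*

*Proof.* The leaves of $H=G\setminus P$ form the set $S$. Let $D$ be the set of vertices of degree at least two in $H$. Take $s\in S$, with neighbor $j$ in $H$. By maximality, $\{s,j\}$ cannot be appended. As (E2) fails, $s$ has no friend in $P$. As (E1) fails, $j$ has two neighbors in $D$, and in particular $j\in D$.

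Thus a vertex of $D$ with a neighbor in $S$ has two neighbors in $D$. So does every other vertex of $D$, since all its neighbors in $H$ lie in $D$. The vertices of $H$ outside $S\cup D$ are isolated in $H$. Hence $B=D$, and $R$ consists of these isolated vertices. ∎

We can now state the four conditions of the characterization. The first concerns the game:

- **(i)** all maximal outer elimination sequences consist of the same pairs.

The other three concern a set $M$ of edges and its classes $P,S,B,R$:

- **(ii)** no player in $P$ is a friend of both members of a pair in $M$;
- **(iii)** no player in $R$ has a friend in $P$;
- **(iv)** if some player in $P$ is a friend of all players in $B$, then each player in $B$ has exactly one friend in $S$ and has an enemy in each pair of $M$.

The equivalence of (1) and (2) below is Theorem 5.5 of Igarashi et al. [2019].

**Theorem 4.3.** *Consider a symmetric friend-oriented game with $k=1$, and let $M$ be any maximal outer elimination sequence. The following are equivalent:*

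1. *A CIS-robust partition exists.*
2. *Condition (i) holds, and $M^*$ satisfies (ii)–(iv).*
3. *$M$ satisfies (ii)–(iv).*

*Proof.* Let $P,S,B,R$ be the classes of $M$. We use Lemma 4.2 throughout, and Lemma 3.2 in place of the definition of robustness.

**(1) ⇒ (3).** Let $\pi$ be CIS-robust. By Lemma 4.1, the pairs of $M$ are coalitions of $\pi$, so (C3) gives (ii). A player in $R$ has no friend outside $P$, so she is alone by (C1). Then $(*)$ gives (iii).

For (iv), suppose that a player in $P$ is a friend of all players in $B$. By (C3), no coalition is contained in $B$. A large coalition would avoid $P$, and by (C1) also $S\cup R$, so there is none. By $(*)$ and (C1), everyone who has a friend is therefore paired with a friend.

Now let $j\in B$. Her partner is not in $P$, $R$ or $B$, and so is in $S$. She has no other friend in $S$, because each player in $S$ is paired with her only friend. By (C3), $j$ has an enemy in each pair of $M$.

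**(3) ⇒ (1).** Let $\pi_M$ consist of the pairs of $M$, the set $B$ if it is non-empty, and a singleton for each player in $S\cup R$. Each member of $B$ has two friends in $B$, so $B$ is empty or large, and (C1) holds. By (iii), the players in $R$ have no friends at all. A player in $S$ has only one friend, who is in $B$, so she has at least two enemies in $B$. Thus (C2) holds, and $\pi_M$ is admissible. Its two-player coalitions are exactly the pairs of $M$, so Lemma 4.1 yields

$$M=M^*.\tag{$**$}$$

It remains to obtain (C3). A player in $P$ has no friend in $S\cup R$, and by (ii) she has an enemy in every other pair of $M$. So $\pi_M$ is CIS-robust unless $B\ne\emptyset$ and some player in $P$ is a friend of all players in $B$.

In that case, (iv) shows that the edges between $S$ and $B$ form a perfect matching of $S\cup B$. Let $\pi'_M$ consist of these edges, the pairs of $M$, and a singleton for each player in $R$. Every coalition is an edge or a friendless singleton. So (C1) and (C2) hold, and (C3) only asks that the two members of a pair never have a common friend. Each new pair contains a player of $S$, whose only friend is her partner. A pair of $M$ has no common friend in $P$ by (ii), none in $B$ by (iv), and no friend in $S\cup R$. Hence $\pi'_M$ is CIS-robust.

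**(1) ⇒ (2).** The arguments above apply to every maximal sequence. So each of them satisfies (ii)–(iv) and, by $(**)$, equals $M^*$.

**(2) ⇒ (3).** Every outer elimination sequence extends to a maximal one, so (i) gives $M=M^*$. ∎

The algorithmic result, Theorem 5.6 of Igarashi et al. [2019], follows from statement (3).

**Theorem 4.4.** *For a symmetric friend-oriented game with $k=1$, one can decide in polynomial time whether a CIS-robust partition exists, and find one if it does.*

*Proof.* Start with the empty sequence and append pairs for as long as possible. There are at most $n/2$ steps, and each only requires testing (E1) and (E2) at the leaves of the current graph. Then test (ii)–(iv) for the resulting maximal sequence $M$. All of this takes polynomial time. By Theorem 4.3, a CIS-robust partition exists exactly when the three conditions hold, and its proof says which of $\pi_M$ and $\pi'_M$ to return. ∎

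The last example shows why we need Lemma 4.1 for admissible partitions, and not only for robust ones.

**Example 4.5.** Take a triangle $b_1b_2b_3$ with a leaf $s_h$ attached to each $b_h$. Add a path $p_1p_2p_3p_4$, and join $p_4$ to $b_1,b_2,b_3$. The sequence $M=(\{p_1,p_2\},\{p_3,p_4\})$ is maximal, and $B=\{b_1,b_2,b_3\}$. The partition $\pi_M$ is not CIS-robust, since $p_4$ has no enemy in $B$. It is admissible, however, and this is enough to show that $M=M^*$. Pairing each $b_h$ with $s_h$ gives the CIS-robust partition $\pi'_M$.

## 5 Conclusion

For symmetric friend-oriented games and a single failure, the existence of a CIS-robust partition splits into two questions. Conditions (C1) and (C2) force the elimination pairs, and (C3) decides whether the remaining players can be grouped in one of two ways.

The proof uses symmetry, and it uses the fact that for $k=1$ a player who is alone can have friends only in large coalitions. We do not know whether a comparable relaxation of robustness helps when friendship is not mutual, or when players may be neutral towards each other.
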